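# Optimal Sparsity Rates for Conditional Gradient Methods with Applications to Total Variation and Overlapping Group Regularization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

*Conditional gradient* methods are valued for the form of their iterates as much as for their speed. On an $\ell_1$ ball, each step adds one coordinate, and a smooth convex function is minimized to accuracy $O(1/k)$ with $k$ nonzero coordinates, whatever the dimension. This principle goes back to Frank and Wolfe [11] and to Maurey [19].

Argyriou, Signoretto and Suykens [1] handle an additional nonsmooth term with their *hybrid conditional gradient - smoothing* algorithm (HCGS). One of their applications is a matching pursuit with structured penalties, meant for very large dimensions and stopped while the iterate is still sparse. We study this application in the form

$$\min\Big\{F(x):=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle+\lambda\sum_{uv\in E}r(x_u,x_v)\;:\;\|x\|_1\le B,\ x\in\mathbb R^V\Big\}.\tag{1.1}$$

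Here $G=(V,E)$ is a graph of bounded degree on $d$ vertices, $c$ is arbitrary, and $Q$ is positive semidefinite with diagonal entries at most $L$, as for the Gram matrix of a bounded dictionary. The choice $r(a,b)=|a-b|$ gives *total variation*, or the fused Lasso [23]. The choice $r(a,b)=\sqrt{a^2+b^2}$ gives the *overlapping group Lasso* [15] with the edges as groups.

The error bound of [1] for (1.1) contains a term of order $\lambda B\sqrt{d/k}$. Since the whole penalty is $O(\lambda B)$ on the feasible set, this bound controls it only when $k$ is of order $d$. In Section 3 we show that the algorithm really behaves in this way. On a path, HCGS can keep a constant error for about $d/2$ iterations, for any smoothing parameters and any step sizes that begin with a full step.

Our main question is how much better any method can do. We determine the error of the *best feasible $k$-sparse vector*, in the worst case over $Q$, $c$ and a family of graphs. In Section 4 we prove that, for either penalty, this error tends to zero uniformly in the dimension if and only if the family is *uniformly locally amenable*. For the finite subgraphs of an infinite graph, this condition is Property A of coarse geometry. For families that contain arbitrarily many disjoint copies of each member, we determine the error within a factor of $6$. We also give a conditional gradient algorithm that attains it up to a constant by adding small patches of coordinates.

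In Section 5 we compute the rates. For fixed $L,\lambda,B>0$ and a fixed degree bound $\Delta\ge4$ in the last two rows, they are as follows, with matching upper and lower bounds.

| Graphs | Total variation | Group Lasso |
|---|---|---|
| paths | $k^{-1/2}$ | $k^{-2/3}$ |
| $D$-dimensional grids | $k^{-1/(D+1)}$ | $k^{-2/(D+2)}$ |
| forests | $k^{-1/2}$ | $(\log k)^{-2}$ |
| planar graphs | $k^{-1/3}$ | $(\log k)^{-2}$ |

On grids we obtain an exact variational formula for every $k$. For the fused Lasso on paths it gives $(2+o(1))\sqrt{L\lambda B^3/k}$. The group penalty is the easier of the two on grids, but it is exponentially harder on trees, where accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ nonzero coordinates in the worst case.

## 2 Preliminaries from Graph Theory

A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. For nonempty $S\subseteq V$, let $\Sigma_S$ be the simplex of nonnegative vectors that are supported in $S$ and have sum $1$. We write
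$$R_G(x)=\sum_{uv\in E}r(x_u,x_v).$$
This is a seminorm. We omit $G$ when it is clear, and we add a superscript tv or gl when a statement concerns only one penalty.

A finitely supported $x\ge0$ is a positive combination of the indicators of its nested level sets. This gives the *coarea formula*
$$x=\sum_i\tau_i\mathbf 1_{S_i},\qquad \|x\|_1=\sum_i\tau_i|S_i|,\qquad R^{\rm tv}(x)=\sum_i\tau_iR^{\rm tv}(\mathbf 1_{S_i}).\tag{2.1}$$

For $p,q\ge0$, let $J(p,q)=r(p,q)-\frac12r(1,1)(p+q)$. Then $J^{\rm tv}(p,q)=|p-q|$ and
$$J^{\rm gl}(p,q)=\frac{(p-q)^2}{2\sqrt{p^2+q^2}+\sqrt2(p+q)},$$
with the convention $0/0=0$. Consequently
$$\frac{(p-q)^2}{4(p+q)}\le J^{\rm gl}(p,q)\le\frac{(\sqrt p-\sqrt q)^2}{\sqrt2}.\tag{2.2}$$

The next lemma is the usual argument for Cheeger's inequality.

**Lemma 2.1.** *Consider a possibly infinite graph of degree at most $\Delta$, in which every set $T$ with $|T|\le m$ has at least $\kappa|T|$ boundary edges. Let $y\ge0$ be $m$-sparse with $\|y\|_1=1$. Then*
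$$\sum_{uv}J^{\rm tv}(y_u,y_v)\ge\kappa,\qquad \sum_{uv}J^{\rm gl}(y_u,y_v)\ge\frac{\kappa^2}{4\Delta}.$$

*Proof.* The first bound follows from (2.1). The second follows from the first, (2.2), the Cauchy–Schwarz inequality and $\sum_{uv}(y_u+y_v)\le\Delta$. ∎

**Definition 2.2.** The *hereditary expansion* of a finite graph $G$ at scale $m$ is
$$h_G(m)=\max_{\varnothing\ne S\subseteq V}\ \min_{\varnothing\ne T\subseteq S,\ |T|\le m}\frac{|E(T,S\setminus T)|}{|T|},$$
where $E(T,T')$ is the set of edges between $T$ and $T'$.

For a family $\mathcal G$ of finite graphs, we define $h_{\mathcal G}$, and every other graph quantity, by taking the supremum over $G\in\mathcal G$. The family is *uniformly locally amenable* if $h_{\mathcal G}(m)\to0$ as $m\to\infty$. It is *replicable* if, for every $G\in\mathcal G$ and every $N$, some member contains $N$ vertex-disjoint copies of $G$ as a subgraph. The families in the table are all replicable.

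**Lemma 2.3** (see [10, Prop. 2.1]). *Every $S\subseteq V$ has a partition into sets of size at most $m$ with at most $h_G(m)|S|$ edges between different parts.*

*Proof.* Remove a set $T\subseteq S$ with $1\le|T|\le m$ and $|E(T,S\setminus T)|\le h_G(m)|T|$, and repeat. ∎

We also use two classical results. The first follows from the Loomis–Whitney inequality and the inequality of arithmetic and geometric means.

**Theorem 2.4** [18]. *A finite nonempty set $T\subset\mathbb Z^D$ has at least $2D|T|^{1-1/D}$ boundary edges.*

**Theorem 2.5** [17]. *From a planar graph on $n$ vertices one can delete $O(n/\sqrt m)$ vertices so that every remaining component has at most $m$ vertices.*

## 3 Hybrid Algorithm with Graph Penalties

We work under the following conditions throughout.

**Assumption 3.1.**
- $G$ is a finite graph of degree at most $\Delta$, with the same $\Delta\ge1$ for all members of a family.
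- $r$ is one of the two penalties of Section 1.
- $\lambda,B>0$ and $L\ge0$.
- $Q$ is positive semidefinite and $Q_{vv}\le L$ for all $v$.

The last condition gives $|Q_{uv}|\le L$, and hence $\langle x,Qx\rangle\le L\|x\|_1^2$. We denote the minimum in (1.1) by $F^*$.

To apply HCGS, one writes $\lambda R=g\circ A$. The matrix $A$ lists the differences $x_u-x_v$, or the pairs $(x_u,x_v)$, and $g$ is $\lambda$ times the sum of their norms. With $g_\beta$ the Moreau envelope of $g$, Algorithm 5 of [1] reads as follows.

> **Algorithm 1** (HCGS). Start from $x_1=Be_i$ for some $i$. For $k=1,2,\dots$:
>
> (I) $z_k\leftarrow-Qx_k-c-A^\top\nabla g_{\beta_k}(Ax_k)$
>
> (II) $y_k\leftarrow B\,\mathrm{sgn}((z_k)_j)\,e_j$, where $j$ maximizes $|(z_k)_j|$
>
> (III) $x_{k+1}\leftarrow(1-\alpha_k)x_k+\alpha_ky_k$

### 3.1 Convergence Rate

Without the penalty, the optimal error at sparsity $k$ has order $LB^2/k$ [6, 14, 21]. With the penalty, $g$ has Lipschitz constant $\lambda\sqrt{|E|}$, and [1, Cor. 4.5] gives $O(\|Q\|B^2/k+\lambda B\sqrt{d/k})$ after tuning the smoothing. Later analyses and variants [7, 22, 24] also depend on a Euclidean Lipschitz constant, so they retain the factor $\sqrt d$; see [3] for a survey.

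Lan's lower bound [16] and its extension to Hölder classes [25] allow an arbitrary objective from a smoothness class, and do not settle the rate for a given penalty. The total variation method of [12] uses a network flow oracle, whose atoms may have large supports. We know of no earlier dimension-free sparsity rates for (1.1).

For HCGS itself, the dependence on $d$ cannot be removed.

**Proposition 3.2.** *Let $G$ be the path on $\{1,\dots,2n+1\}$ with $n\ge2$, and let $Q=0$. For each penalty there is a vector $c$ such that every run of Algorithm 1 with $\beta_k>0$, $\alpha_k\in[0,1]$ and $\alpha_1=1$ satisfies*
$$F(x_k)-F^*\ge\lambda B/2\qquad(2\le k\le n).$$

*Proof.* Set $c_v=-2\lambda$ for odd $v$ and $c_v=-2\lambda-\theta$ for even $v$. Here $\theta=5\lambda/2$ for total variation and $\theta=\lambda/10$ for the group penalty.

Let $x\ge0$ and $\gamma=A^\top\nabla g_\beta(Ax)$. Each block of $\nabla g_\beta(Ax)$ is the projection of the corresponding block of $Ax/\beta$ onto the ball of radius $\lambda$. Hence $|\gamma_v|\le2\lambda$, and $\gamma_v\le0$ if $x_v=0$. For the group penalty we also have $\gamma\ge0$.

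Thus $z=-c-\gamma$ is nonnegative, and $z_v\ge2\lambda+\theta$ at every even $v$ with $x_v=0$. At odd vertices, $z_v\le4\lambda$ for total variation and $z_v\le2\lambda$ for the group penalty. So step (II) returns $Be_j$ with $j$ even whenever $x_k\ge0$ vanishes at some even vertex. Since $x_k$ is $k$-sparse, induction shows that this happens for all $k<n$.

For $2\le k\le n$, the vector $x_k$ is therefore nonnegative, has sum $B$ and is supported on even vertices. This gives $R(x_k)=2B$ and $F(x_k)=-\theta B$. The constant vector $\bar x$ of sum $B$ has at least $2/5$ of its mass on even vertices, so
$$F(x_k)-F(\bar x)\ge2\lambda B-\tfrac35\theta B-\lambda R(\bar x).$$
The claim follows from $R^{\rm tv}(\bar x)=0$ and $R^{\rm gl}(\bar x)\le\sqrt2B$. ∎

### 3.2 Connections to Hyperfiniteness

Our bounds combine Maurey's sampling argument with ways of cutting a graph into small pieces. Such decompositions are studied under the name *hyperfiniteness*, and we borrow several ideas from that subject. Averaging over shifted decompositions is familiar from Baker's approximation schemes [2]. The passage from unweighted to weighted decompositions, by grouping weights of similar size, is due to Romero, Wrochna and Živný [20]. Dvořák and Sereni [9, Thm. 13] used geometrically decaying weights to show that weighted trees need exponentially large pieces.

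Those works delete vertices or edges. For the group penalty, the optimal rates come from smooth cutoffs, which we treat in the manner of the IMS localization formula for Schrödinger operators [8].

## 4 Optimal Sparsity Rates

The quantity that we wish to determine is
$$\mathcal E_k(G)=\sup_{Q,c}\Big(\min\{F(x):\|x\|_1\le B,\ x\text{ is }k\text{-sparse}\}-F^*\Big),$$
where $Q$ ranges over the matrices allowed by Assumption 3.1. A lower bound on $\mathcal E_k$ applies to every method whose output is a convex combination of $k$ vertices of the $\ell_1$ ball, whatever else the method computes.

Rescaling $x$ replaces $(L,\lambda,B)$ by $(LB^2,\lambda B,1)$. We therefore take $B=1$ in the remaining proofs.

### 4.1 Splittings and Their Duals

**Definition 4.1.** A *splitting* of $x$ is a finite family $(x^j)$ with $\sum_jx^j=x$ and $\sum_j\|x^j\|_1=\|x\|_1$. Its *cost* is $\sum_jR(x^j)-R(x)$. We let $\delta_G(m)$ be the supremum, over $x\in\Sigma_V$, of the least cost of a splitting of $x$ into $m$-sparse vectors.

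The least cost is attained. Indeed, let $K$ be the compact convex hull of the points $(y,R(y))$ with $y\in\Sigma_V$ and $y$ $m$-sparse. Then the least cost equals $R_m(x)-R(x)$, where
$$R_m(x)=\min\{\tau:(x,\tau)\in K\}.$$

The cost is a sum of nonnegative contributions from the edges. Hence $\delta_G$ does not increase on passing to a subgraph.

A splitting of $|x|$ becomes a splitting of $x$ when the signs are restored. The contribution of each edge stays the same, except that for total variation an edge with opposite signs contributes zero. Thus every $x\in\mathbb R^V$ has a splitting into $m$-sparse vectors of cost at most $\delta_G(m)\|x\|_1$.

Given a splitting of $x\neq0$, let $Y=\|x\|_1x^j/\|x^j\|_1$ with probability $\|x^j\|_1/\|x\|_1$. For $x=0$, let $Y=0$. Then
$$\mathbb EY=x,\qquad\|Y\|_1=\|x\|_1,\qquad\mathbb ER(Y)=R(x)+\text{cost}.\tag{4.1}$$

**Definition 4.2.** A *witness* on $G$ is a triple $(S,H,x^\circ)$, where $H$ is $R_G$ minus a linear function, $H\ge0$ on $\Sigma_S$, and $H$ vanishes at $x^\circ\in\Sigma_S$. Its *profile* is the nonincreasing function
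$$\eta(s)=\min\{H(y):y\in\Sigma_S,\ y\text{ is }s\text{-sparse}\}.$$

**Lemma 4.3.** *The number $\delta_G(m)$ is the supremum of $\eta(m)$ over all witnesses on $G$.*

*Proof.* The pieces of a splitting of $x^\circ$ are nonnegative and supported in $S$. If they are $m$-sparse, the cost is $\sum_jH(x^j)\ge\eta(m)$, by homogeneity. Hence $\delta_G(m)\ge\eta(m)$.

Conversely, let $\delta'<\delta_G(m)$ and choose $x\in\Sigma_V$ with $R_m(x)>R(x)+\delta'$. The function $R_m$ is convex and lower semicontinuous, so it is the supremum of its affine minorants. On $\Sigma_V$ every affine function agrees with a linear one. So there is a vector $a$ such that $\langle a,x\rangle>R(x)+\delta'$ and $\langle a,y\rangle\le R(y)$ for every $m$-sparse $y\in\Sigma_V$.

Let $\mu<-\delta'$ be the minimum of $R-\langle a,\cdot\rangle$ on $\Sigma_V$, attained at $x^\circ$. Then $H=R-\langle a+\mu\mathbf 1,\cdot\rangle$ gives a witness with $\eta(m)\ge-\mu>\delta'$. ∎

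### 4.2 Matching Upper and Lower Bounds

For a function $\eta$ on the positive integers, define
$$\Phi_k[\eta]=\min\Big\{\frac{LB^2}2\sum_{j=1}^tw_j^2+\lambda B\sum_{j=1}^tw_j\,\eta(s_j)\Big\}.$$
The minimum is over $t\ge1$, weights $w_j\ge0$ with sum $1$, and positive integers $s_j$ with sum at most $k$. It describes how best to divide $k$ coordinates among $t$ pieces. The quadratic term favors many pieces, while the penalty favors large ones.

**Theorem 4.4.** *For every $G$ and $k\ge1$,*
$$\mathcal E_k(G)\le\Phi_k[\delta_G].\tag{4.2}$$
*If $G$ contains $N$ vertex-disjoint copies of a graph $G_0$ that has a witness with profile $\eta$, then*
$$\mathcal E_k(G)\ge\Phi_k[\eta]-\frac{LB^2}{2N}.\tag{4.3}$$

*Proof.* Let $\hat x$ solve (1.1), and fix $(w_j,s_j)$. Choose independent random vectors $Y_j$ as in (4.1), using optimal splittings of $\hat x$ into $s_j$-sparse vectors. Then $Y=\sum_jw_jY_j$ is feasible and $k$-sparse. By convexity,
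$$\mathbb ER(Y)\le R(\hat x)+\sum_jw_j\delta_G(s_j).$$
For the quadratic part $f=F-\lambda R$, independence gives
$$\mathbb Ef(Y)-f(\hat x)=\frac12\sum_jw_j^2\big(\mathbb E\langle Y_j,QY_j\rangle-\langle\hat x,Q\hat x\rangle\big)\le\frac L2\sum_jw_j^2.$$
This proves (4.2).

For (4.3), let $(S_0,H,x^\circ)$ be the witness. Let $V_1,\dots,V_N$ be the vertex sets of the copies, and let $S$ be the union of the copies of $S_0$. Let $\bar x\in\Sigma_S$ equal $x^\circ/N$ on each copy. Let $R'$ be the part of $R_G$ that comes from edges belonging to no copy, and take $a'\in\partial R'(\bar x)$. Since $R'$ is a seminorm, $R'-\langle a',\cdot\rangle$ is nonnegative and vanishes at $\bar x$. Put
$$F_0(x)=\frac L2\sum_{i=1}^N\Big(\sum_{v\in V_i}x_v\Big)^2+\lambda\sum_{i=1}^NH(x|_{V_i})+\lambda\big(R'(x)-\langle a',x\rangle\big).$$
Then $F_0(\bar x)=L/(2N)$. If $x'\in\Sigma_S$ is $k$-sparse, let $w_i$ and $s_i$ be its mass and its support size on each copy that it meets. The definition of $\eta$ then gives $F_0(x')\ge\Phi_k[\eta]$.

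It remains to extend this bound to the whole ball. Let $M$ be a Lipschitz constant of $F_0$ on the ball for the $\ell_1$ norm, and set
$$F(x)=F_0(x)+2M\Big(1-\sum_{v\in S}x_v\Big).$$
Up to an additive constant, $F$ has the form (1.1) with $Q_{vv}\le L$.

Let $x$ be feasible and $k$-sparse. Let $x^+$ be its positive part restricted to $S$, and let $\mu=\|x^+\|_1$. Put $x'=x^++(1-\mu)e_u$, where $u$ lies in the support of $x^+$, or anywhere in $S$ if $\mu=0$. Then $x'\in\Sigma_S$ is $k$-sparse and
$$\|x-x'\|_1\le2(1-\mu)\le2\Big(1-\sum_{v\in S}x_v\Big).$$
Hence $F(x)\ge F_0(x')\ge\Phi_k[\eta]$, whereas $F(\bar x)=L/(2N)$. ∎

**Corollary 4.5.** *For a family $\mathcal G$, let*
$$U_k=\min_{1\le m\le k}\Big\{\frac{LB^2m}k+\lambda B\,\delta_{\mathcal G}(m)\Big\}.$$
*Then $\lambda B\,\delta_{\mathcal G}(k)\le\mathcal E_k(\mathcal G)\le U_k$, and this lower bound already holds over instances with $Q=0$. If $\mathcal G$ is replicable, then*
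$$U_k/6\le\mathcal E_k(\mathcal G)\le U_k.$$

*Proof.* For the upper bound, use (4.2) with $t=\lfloor k/m\rfloor\ge k/(2m)$ equal weights and $s_j=m$. For the first lower bound, use Lemma 4.3 and (4.3) with $L=0$ and $N=1$.

Now let $\mathcal G$ be replicable. Letting $N\to\infty$ gives $\mathcal E_k(\mathcal G)\ge\Phi_k[\eta]\ge L/(2k)$ for every witness on a member of $\mathcal G$. Fix $m\ge1$. In the definition of $\Phi_k$, at most $k/(m+1)$ indices have $s_j>m$. If their total weight is $w$, the objective is at least
$$\frac{L(m+1)}{2k}w^2+\lambda\eta(m)(1-w).$$
Since $w^2+1-w\ge3/4$, Lemma 4.3 yields
$$\mathcal E_k(\mathcal G)\ge\frac34\min\Big\{\frac{L(m+1)}{2k},\ \lambda\delta_{\mathcal G}(m)\Big\}.\tag{4.4}$$

Let $m_*$ be the least $m\in\{1,\dots,k\}$ with $\lambda\delta_{\mathcal G}(m)\le L(m+1)/(2k)$. Then $U_k\le2Lm_*/k$. On the other hand $\mathcal E_k(\mathcal G)\ge3Lm_*/(8k)$, by (4.4) at $m_*-1$, or by the bound $L/(2k)$ if $m_*=1$. If there is no such $m$, then $L<2\lambda\delta_{\mathcal G}(k)$, and so $U_k\le3\lambda\delta_{\mathcal G}(k)\le3\mathcal E_k(\mathcal G)$. ∎

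### 4.3 Bounds in Terms of Expansion

We next relate $\delta_G$ to the graph. For the group penalty we need a localization formula.

**Lemma 4.6.** *Let $x\ge0$, and let finitely many functions $\psi_j:V\to[0,\infty)$ satisfy $\sum_j\psi_j^2=1$ on the support of $x$. For the group penalty, the splitting $(\psi_j^2x)_j$ has cost at most*
$$2\sum_{uv\in E}\min\{x_u,x_v\}\sum_j\big(\psi_j(u)-\psi_j(v)\big)^2.$$

*Proof.* Consider an edge with $a=x_u$ and $b=x_v$. It contributes nothing if $ab=0$. Otherwise we may assume $a^2+b^2=1$, by homogeneity. For $p,q\ge0$,
$$r(ap,bq)^2-(a^2p+b^2q)^2=a^2b^2(p-q)^2,$$
and $r(ap,bq)\ge ab(p+q)$ by the Cauchy–Schwarz inequality. Therefore
$$r(ap,bq)-(a^2p+b^2q)\le ab\,\frac{(p-q)^2}{p+q}\le2\min\{a,b\}(\sqrt p-\sqrt q)^2.$$
Take $p=\psi_j(u)^2$ and $q=\psi_j(v)^2$ and sum over $j$. The terms $a^2p+b^2q$ add up to $1=r(a,b)$. ∎

Let $\chi(s)=\cos(\pi s/2)$ for $|s|\le1$ and $\chi(s)=0$ otherwise. Between consecutive integers, the curve $s\mapsto(\chi(s-j))_{j\in\mathbb Z}$ moves along a unit circle at speed $\pi/2$. Hence
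$$\sum_j\chi(s-j)^2=1,\qquad\sum_j\big(\chi(s-j)-\chi(s'-j)\big)^2\le\frac{\pi^2}4(s-s')^2.\tag{4.5}$$

**Theorem 4.7.** *Let $h=h_G(m)$. Then*
$$h\le\delta^{\rm tv}_G(m)\le2h,\qquad\frac{h^2}{4\Delta}\le\delta^{\rm gl}_G(m)\le\frac{53\,\Delta}{\log^2(\Delta/h)}.$$
*The last expression is read as $0$ if $h=0$ and as $+\infty$ if $h=\Delta$.*

*Proof.* Let $S$ attain the maximum in Definition 2.2. On the subgraph induced by $S$, the sum $\sum_{uv}J(y_u,y_v)$ defines a witness that vanishes at the uniform vector. Lemmas 2.1 and 4.3 give both lower bounds.

For total variation, decompose $x\in\Sigma_V$ by (2.1), which costs nothing. Partition each level set $S_i$ by Lemma 2.3. Every edge between two parts costs $2\tau_i$, so the total cost is at most $2h\sum_i\tau_i|S_i|=2h$.

For the group penalty, fix $W>0$ and let $\psi_j(v)=\chi(W^{-1}\log x_v-j)$ on the support of $x$. For $a\ge b>0$ we have $b\log^2(a/b)\le4e^{-2}a$. By Lemma 4.6 and (4.5), the splitting $(\psi_j^2x)_j$ costs at most
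$$\frac{2\pi^2}{e^2W^2}\sum_{uv}\max\{x_u,x_v\}\le\frac{3\Delta}{W^2}.$$

Its $j$-th piece is supported on $S_j=\{v:e^{(j-1)W}<x_v<e^{(j+1)W}\}$. Split this piece further along the partition of $S_j$ given by Lemma 2.3. Only edges between two parts contribute. Such an edge, with values $a$ and $b$, costs $a+b-r(a,b)\le\min\{a,b\}\le e^{(j+1)W}$. The added cost is therefore at most
$$h|S_j|e^{(j+1)W}\le he^{2W}\sum_{v\in S_j}x_v.$$
Every vertex lies in at most two of the sets $S_j$, so
$$\delta^{\rm gl}_G(m)\le3\Delta W^{-2}+2he^{2W}.$$

If $h=0$, let $W\to\infty$. If $0<h<\Delta$, put $\ell=\log(\Delta/h)$ and $W=\ell/4$. The bound becomes $48\Delta/\ell^2+2\Delta e^{-\ell/2}$, and $e^{-\ell/2}\le16e^{-2}/\ell^2$ completes the proof. ∎

For fixed $\Delta\geq 3$, neither bound on $\delta^{\rm gl}$ can be improved by more than a constant factor as $h\to0$. We shall see that paths attain the lower one and binary trees the upper one.

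**Corollary 4.8.** *For a family $\mathcal G$ of bounded degree, the following are equivalent.*

1. $\mathcal E_k^{\rm tv}(\mathcal G)\to0$ *as* $k\to\infty$.
2. $\mathcal E_k^{\rm gl}(\mathcal G)\to0$ *as* $k\to\infty$.
3. $\mathcal G$ *is uniformly locally amenable.*

*Proof.* By Corollary 4.5, $\mathcal E_k(\mathcal G)\to0$ if and only if $\delta_{\mathcal G}(m)\to0$. Now apply Theorem 4.7. ∎

An infinite graph of bounded degree has Property A if and only if its finite subgraphs form a uniformly locally amenable family, by [4] and [10, Thm. 1]. These papers use vertex boundaries, which is equivalent for bounded degree. Thus Property A is exactly the condition under which (1.1) has sparse approximate solutions of a size independent of the dimension. In particular, no dimension-free rate is possible on a family of expanders.

### 4.4 Patch Conditional Gradient Algorithm

The upper bound (4.2) was proved by sampling from a minimizer. It can be attained, up to a constant, without knowing one. Let $\mathcal P$ be a collection of subsets of $V$, called *patches*. We say that $\mathcal P$ has *cost* $\delta$ if every $x$ has a splitting of cost at most $\delta\|x\|_1$ in which each piece is supported in a patch.

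Algorithm 2 is the generalized conditional gradient method [1, Alg. 1] with its subproblem restricted to patches. The penalty is not smoothed. Greedy selection of blocks also appears in [13], for a different objective.

> **Algorithm 2** (patch conditional gradient). Start from $x_1=0$. For $t=1,2,\dots$:
>
> (I) $y_t\leftarrow$ a minimizer of $\langle Qx_t+c,y\rangle+\lambda R(y)$ over all $y$ that are supported in a patch and satisfy $\|y\|_1\le B$
>
> (II) $x_{t+1}\leftarrow(1-\alpha_t)x_t+\alpha_ty_t$, with $\alpha_t=2/(t+1)$

**Theorem 4.9.** *If the patches have size at most $m$ and $\mathcal P$ has cost $\delta$, then $x_{t+1}$ is feasible and $mt$-sparse, and*
$$F(x_{t+1})-F^*\le\frac{8LB^2}{t+1}+\lambda B\delta.$$

*Proof.* Feasibility and sparsity are immediate from step (II). Let $f=F-\lambda R$, and let $\hat x$ solve (1.1). Compare $y_t$ with the random vector (4.1) obtained from a splitting of $\hat x$ into patches. Taking expectations gives
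$$\langle\nabla f(x_t),y_t\rangle+\lambda R(y_t)\le\langle\nabla f(x_t),\hat x\rangle+\lambda R(\hat x)+\lambda\delta.$$
Since $\|y_t-x_t\|_1\le2$, we also have
$$f(x_{t+1})\le f(x_t)+\alpha_t\langle\nabla f(x_t),y_t-x_t\rangle+2L\alpha_t^2.$$
Put $b_t=F(x_t)-F^*-\lambda\delta$. These inequalities and the convexity of $f$ and $R$ yield $b_{t+1}\le(1-\alpha_t)b_t+2L\alpha_t^2$. Hence $t(t+1)b_{t+1}\le(t-1)t\,b_t+8L$, and summation proves the claim. ∎

Take $t=\lfloor k/m\rfloor$, with $m$ optimal in $U_k$ and all sets of size at most $m$ as patches. The output is $k$-sparse with error at most $8U_k$, which is within a factor of $48$ of the optimal worst-case error on a replicable family. Section 5.3 gives much smaller collections of patches for the main examples.

## 5 Applications

### 5.1 Paths and Grids

Let $\mathcal G_D$ be the family of the grids $\{1,\dots,n\}^D$, $n\ge1$. For a finitely supported $\varphi\ge0$ on $\mathbb Z^D$, let $\mathcal J(\varphi)=\sum J(\varphi_u,\varphi_v)$, summed over the edges of $\mathbb Z^D$. Define
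$$I_D(s)=\inf\{\mathcal J(\varphi):\varphi\ge0,\ \|\varphi\|_1=1,\ \varphi\text{ is }s\text{-sparse}\}.$$
On grids, the two bounds of Theorem 4.4 coincide in the limit. The reason is the following inequality, which shows that constant vectors are the hardest to split.

**Lemma 5.1.** *For both penalties and all $a,b,p,q\ge0$,*
$$r(ap,bq)+r(aq,bp)-(p+q)\,r(a,b)\le(a+b)\,J(p,q).$$

*Proof.* For total variation, the claim follows from
$$|ap-bq|+|aq-bp|=\max\{|a-b|(p+q),\ (a+b)|p-q|\}.$$

For the group penalty, the claim is trivial if $a+b=0$ or $p+q=0$. By homogeneity we may take $(a,b)=(1+\xi,1-\xi)$ and $(p,q)=(1+\zeta,1-\zeta)$ with $|\xi|,|\zeta|\le1$. Write
$$\mu=\sqrt{1+\xi^2},\quad\nu=\sqrt{1+\zeta^2},\quad r_1=r(ap,bq),\quad r_2=r(aq,bp).$$
We must show that $r_1+r_2\le2\sqrt2(\mu+\nu-1)$.

We have $(r_1+r_2)^2+(r_1-r_2)^2=8\mu^2\nu^2$ and $r_1^2-r_2^2=16\xi\zeta$. Thus $(r_1-r_2)^2\ge32\xi^2\zeta^2/(\mu\nu)^2$, and
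$$r_1+r_2\le2\sqrt2\,\mu\nu\sqrt{1-\frac{4\xi^2\zeta^2}{(\mu\nu)^4}}\le2\sqrt2\Big(\mu\nu-\frac{2\xi^2\zeta^2}{(\mu\nu)^3}\Big).$$
Now $\xi^2=(\mu-1)(\mu+1)$ and $\mu^3\le2\sqrt2\le\sqrt2(\mu+1)$, and the same holds for $\zeta$ and $\nu$. So the last fraction is at least $(\mu-1)(\nu-1)$, which gives the required bound. ∎

**Theorem 5.2.** *For both penalties and all $D,k\ge1$, we have $\delta_{\mathcal G_D}=I_D$ and*
$$\mathcal E_k(\mathcal G_D)=\Phi_k[I_D].$$
*Moreover,*
$$\frac{2D}{s^{1/D}}\le I_D^{\rm tv}(s)\le\frac{2D}{\lfloor s^{1/D}\rfloor},\qquad\frac{D}{2s^{2/D}}\le I_D^{\rm gl}(s)\le\frac{7D}{s^{2/D}}.\tag{5.1}$$

*Proof.* Let $\varphi\ge0$ be $s$-sparse with sum $1$. Split $x\in\Sigma_V$ into the $s$-sparse vectors
$$v\mapsto\tfrac12\varphi(v-z)\,x_v\quad\text{and}\quad v\mapsto\tfrac12\varphi(z-v)\,x_v\qquad(z\in\mathbb Z^D),$$
of which finitely many are nonzero. Consider an edge in direction $i$ with values $a$ and $b$, and write $(p_z,q_z)=(\varphi(z),\varphi(z+e_i))$. Since $\sum_z(p_z+q_z)=2$, the edge contributes
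$$\frac12\sum_z\big[r(ap_z,bq_z)+r(aq_z,bp_z)-(p_z+q_z)r(a,b)\big]\le\frac{a+b}2\sum_zJ(p_z,q_z),$$
by Lemma 5.1. The numbers $(a+b)/2$ sum to at most $1$ over the edges of each direction, so the total cost is at most $\mathcal J(\varphi)$. Therefore $\delta_{\mathcal G_D}\le I_D$, and (4.2) gives $\mathcal E_k(\mathcal G_D)\le\Phi_k[I_D]$.

For the converse, let $G_0$ be the grid on $\{0,\dots,n+1\}^D$ and let $S_0=\{1,\dots,n\}^D$. On $\Sigma_{S_0}$ we have $\mathcal J=R_{G_0}-D\,r(1,1)$. Let $\kappa_n$ be the minimum of $\mathcal J$ there. The uniform vector shows that $\kappa_n\le2D/n$. The function
$$H(y)=R_{G_0}(y)-\big(D\,r(1,1)+\kappa_n\big)\sum_vy_v$$
gives a witness with $\eta\ge I_D-\kappa_n$. Apply Lemma 4.3 and (4.3), and let $n,N\to\infty$.

The lower bounds in (5.1) follow from Lemma 2.1 and Theorem 2.4. For the upper bounds, let $n=\lfloor s^{1/D}\rfloor$. For total variation, take $\varphi$ uniform on $\{1,\dots,n\}^D$. For the group penalty, take $\varphi=\psi^2$, where $\psi$ is proportional to $\prod_i\sin(\pi v_i/(n+1))$ on that cube and $\|\psi\|_2=1$. This is the first Dirichlet eigenvector of the cube, so
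$$\sum_{uv}(\psi_u-\psi_v)^2=4D\sin^2\frac{\pi}{2(n+1)}\le\pi^2D\,s^{-2/D}.$$
Now use (2.2) and $\pi^2/\sqrt2<7$. ∎

**Corollary 5.3.** *Fix $D$ and $L,\lambda,B>0$. As $k\to\infty$,*
$$\mathcal E_k^{\rm tv}(\mathcal G_D)=(D+1+o(1))\Big(\frac{LB^2(2\lambda B)^D}{2k}\Big)^{1/(D+1)},\qquad\mathcal E_k^{\rm gl}(\mathcal G_D)=\Theta\big(k^{-2/(D+2)}\big).$$

*Proof.* The second formula follows from (5.1) and Corollary 4.5. For the first, consider positive weights $w_j$ and put $\tau=\prod_jw_j^{-w_j}$. The inequality of arithmetic and geometric means gives $\sum_jw_j^2\ge1/\tau$ and $\tau\prod_js_j^{w_j}\le\sum_js_j\le k$. A further application gives $\sum_jw_js_j^{-1/D}\ge(\tau/k)^{1/D}$. Hence
$$\Phi_k[I_D^{\rm tv}]\ge\min_{\tau>0}\Big\{\frac L{2\tau}+2D\lambda\Big(\frac\tau k\Big)^{1/D}\Big\}=(D+1)\Big(\frac{L(2\lambda)^D}{2k}\Big)^{1/(D+1)}.$$
At the minimizer, both $\tau$ and $k/\tau$ tend to infinity. By (5.1), the choice of $t=\lceil\tau\rceil$ equal weights and $s_j=\lfloor k/t\rfloor$ attains this value asymptotically. ∎

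The hard instances need not have enormous dimension. For total variation on paths, the proof of Theorem 5.2 loses at most $LB^2/(2N)+2\lambda B/n$ in dimension $N(n+2)$. Any fixed fraction less than one of the worst-case error is therefore reached with $d=O(k)$.

### 5.2 Trees and Planar Graphs

Groups formed by a parent and a child are used to model wavelet coefficients [5]. For this penalty, sparse approximation is slow even when the smooth part of the objective is linear.

**Theorem 5.4.** *Let $G$ be the complete binary tree of height $n\ge1$, with $d=2^{n+1}-1$ vertices. Then $\delta_G^{\rm gl}(2^{n-1})\ge1/(25n(n+1))$. Moreover, there is a group Lasso instance of (1.1) with $Q=0$ in which every feasible $x$ with at most $(d+1)/4$ nonzero coordinates satisfies*
$$F(x)-F^*\ge\frac{\lambda B}{25\,n(n+1)}.$$

*Proof.* Write $|v|$ for the depth of $v$, and let $x_v^\circ=2^{-|v|}/(n+1)$. Then $H=R-\langle\nabla R(x^\circ),\cdot\rangle$ gives a witness with $S=V$.

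Write $y\in\Sigma_V$ as $y_v=2^{-|v|}\psi_v^2$ with $\psi\ge0$. Let $u$ be the parent of $v$, and put $p=\psi_u^2$ and $q=\psi_v^2$. The contribution of the edge $uv$ to $H(y)$ is $2^{-|v|}$ times
$$\sqrt{4p^2+q^2}-\frac{4p+q}{\sqrt5}=\frac{\frac45(p-q)^2}{\sqrt{4p^2+q^2}+(4p+q)/\sqrt5}\ge\frac{(p-q)^2}{5(p+q)}\ge\frac{(\psi_u-\psi_v)^2}5.$$
Let $v_0,\dots,v_n$ be the path from the root to a uniformly random leaf, and let $Z=\sum_{i=1}^n(\psi_{v_i}-\psi_{v_{i-1}})^2$. Summing over the edges gives $H(y)\ge\mathbb EZ/5$.

Suppose that $y$ is $2^{n-1}$-sparse. Then $\psi_{v_n}=0$ with probability at least $1/2$. On this event $\psi_{v_0}^2\le nZ$, by the Cauchy–Schwarz inequality. Hence $\psi_{v_0}^2\le2n\,\mathbb EZ$. Since also $\psi_{v_i}^2\le2\psi_{v_0}^2+2iZ$, we obtain
$$1=\sum_{i=0}^n\mathbb E\psi_{v_i}^2\le\sum_{i=0}^n(4n+2i)\,\mathbb EZ=5n(n+1)\,\mathbb EZ.$$
Thus $\eta(2^{n-1})\ge1/(25n(n+1))$. The two claims follow from Lemma 4.3 and from the instance constructed for (4.3), with $L=0$ and $N=1$. ∎

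**Corollary 5.5.** *Fix $\Delta\ge4$ and $L,\lambda,B>0$. For forests of degree at most $\Delta$, we have $\mathcal E_k^{\rm tv}=\Theta(k^{-1/2})$. For planar graphs of degree at most $\Delta$, we have $\mathcal E_k^{\rm tv}=\Theta(k^{-1/3})$. For both families, $\mathcal E_k^{\rm gl}=\Theta((\log k)^{-2})$.*

*Proof.* A forest satisfies $h(m)\le\Delta/m$. To see this, take a component of the subgraph induced by $S$. If it has at most $m$ vertices, use it as $T$. Otherwise root it and choose a deepest vertex whose subtree has more than $m$ vertices. Some child of this vertex has a subtree of size between $m/\Delta$ and $m$, and that subtree has one boundary edge in $S$.

A planar graph satisfies $h(m)=O(\Delta/\sqrt m)$. Indeed, apply Theorem 2.5 to the subgraph induced by $S$, and treat the deleted vertices as singletons. The resulting partition cuts $O(\Delta|S|/\sqrt m)$ edges, so some part has the required ratio.

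By Theorem 4.7, $\delta^{\rm tv}(m)$ is $O(1/m)$ for forests and $O(1/\sqrt m)$ for planar graphs, while $\delta^{\rm gl}(m)=O((\log m)^{-2})$ for both. Paths, two-dimensional grids and binary trees give the matching lower bounds, by Theorems 5.2 and 5.4. Corollary 4.5 converts these estimates into the stated rates. ∎

### 5.3 Implementation Details

On a grid of side at least $n$, it suffices to use as patches the intersections of the grid with cubes of side $n$. There are at most $2^Dd$ of them. By the proof of Theorem 5.2, their cost satisfies the upper bounds in (5.1) with $s=n^D$. Step (I) of Algorithm 2 then consists of independent convex problems in at most $n^D$ variables each.

For the group penalty on a binary tree, apply Lemma 4.6 with $\psi_j(v)=\chi(|v|/n-j)$. Charging each edge to its child vertex and using (4.5) gives cost at most $\pi^2/(2n^2)$. Separating each piece into connected components costs nothing. So one may use $d$ patches of size less than $4^n$, namely the first $2n-1$ levels of the subtree at each vertex.

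For total variation on a path, step (I) has an explicit solution. Applying (2.1) to the positive and negative parts of $y$ shows that some minimizer equals $0$ or $\pm B\mathbf 1_T/|T|$, where $T$ is an interval of length at most $m$. Given the entries of $Q$, an iteration takes $O(dm)$ operations, including the gradient update. For $\varepsilon\le\min\{\lambda B,LB^2\}$, the choices $m=\lceil4\lambda B/\varepsilon\rceil$ and $t=\lceil16LB^2/\varepsilon\rceil$ give accuracy $\varepsilon$ with
$$O(L\lambda B^3/\varepsilon^2)\ \text{nonzero coordinates}\qquad\text{and}\qquad O(d\,L\lambda B^3/\varepsilon^2)\ \text{operations}.$$
The number of iterations is independent of $d$, whereas HCGS may need about $d/2$ by Proposition 3.2.

## 6 Conclusion

We have determined how well sparse vectors can solve $\ell_1$-constrained quadratic problems with total variation or edge group penalties on graphs of bounded degree. The dependence on the dimension in the HCGS bound is unavoidable for that algorithm. Other methods can remove it exactly when the graphs are uniformly locally amenable. We found the exact worst-case error on grids and its order on forests and planar graphs, and a conditional gradient method that adds patches attains these rates up to constants.

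The polynomial rates refer to a bound on the diagonal of $Q$, and we do not claim that they remain optimal under a bound on its operator norm. The characterization by local amenability and the logarithmic rates do not depend on this choice, because their lower bounds use $Q=0$. On general graphs, we do not claim that step (I) of Algorithm 2 takes time polynomial in the patch size.
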